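\documentclass[prx,twocolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Orth}{\mathrm{Orth}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\rk}{\mathfrak{r}}

\begin{document}

\title{A Single Reflection Proves the (No-)Free-Lunch Theorems\\
for Continuous Variable Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No-Free-Lunch theorems express the average error of a learning algorithm in
terms of its training data alone. For continuous variable systems, Volkoff,
Holmes and Sornborger showed that a random orthogonal transformation of
$m$-mode phase space, learnt perfectly on $|S|$ entangled coherent-Fock states
of rank $\rk$, has expected risk $1/2-\rk|S|/4m$. Here we obtain this result
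from one application of the parallelogram law, by pairing each target with its
reflection across the span of the training inputs. The proof needs no trace
formula, block decomposition, conditional Haar distribution or group integral,
and it gives the exact risk for linearly dependent inputs too. The same idea
gives a short proof of the known bound for arbitrary finite dimensional
unitaries, covers imperfect training, and corrects the stated extension to
general Gaussian operations.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In quantum compiling, a circuit is adjusted until it reproduces a target
unitary on chosen input states~\cite{khatri}. It then matters how many
different inputs are needed before the circuit is also right on the others.
No-Free-Lunch (NFL) theorems answer this question on average over targets. They
are known for classical functions~\cite{wolpert,ssbd}, for finite dimensional
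unitaries~\cite{poland}, and for training states entangled with a reference
system~\cite{sharma}.

The continuous variable (CV) versions are due to Volkoff, Holmes and
Sornborger~\cite{vhs}. Their main result, Theorems~1 and~2 of that
work,\footnote{Statements from Ref.~\cite{vhs} are quoted and numbered as in
its arXiv version.} gives the expected risk of learning an $m$-mode linear
optical transformation as
\begin{equation}\label{eq:main}
E_S\big(E_O(R_O(T_S))\big)=\frac12-\frac{\rk|S|}{4m}.
\end{equation}
Here $|S|$ counts the training pairs, and $\rk$ counts the coherent states
superposed in each input, so that $\rk=1$ for unentangled data.

In this paper, we give a simpler proof of Eq.~\eqref{eq:main}. Each target has
a mirror image that produces the same training data. The errors that a learner
makes on the two add up to a number that depends on neither the target nor the
learner, and the expected error is half of that number.

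Section~\ref{sec:back} fixes the model and reviews earlier arguments.
Section~\ref{sec:lin} contains the whole proof of Eq.~\eqref{eq:main}.
Section~\ref{sec:arb} reproves the bound for arbitrary unitaries that
Ref.~\cite{vhs} takes from Ref.~\cite{sharma}, and Section~\ref{sec:disc}
concludes. Two appendices, on which the main proof does not depend, treat
imperfect training and Gaussian operations.

\section{Background}\label{sec:back}

\subsection{The CV learning model}

We use the model of Ref.~\cite{vhs}. A coherent state $\ket{w}$ of $m$ modes is
labelled by its quadrature means, a row vector $w\in\mathbb{R}^{2m}$. The
target acts as $\ket{w}\mapsto\ket{wO}$, where $O$ lies in the group
$\Orth(2m)$ of real orthogonal matrices. (The subgroup that passive optics can
implement is treated in Appendix~\ref{app:gauss}.) Inputs $w_j$, chosen
independently of $O$, give the training set
\begin{equation}\label{eq:S}
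S=\{(w_j,w_jO)\}_{j=1}^{|S|}.
\end{equation}

A \emph{learning algorithm} is a measurable map from $S$ to a hypothesis
$T_S\in\Orth(2m)$. Randomized algorithms are covered by fixing the random seed
and averaging over it at the end. Training is \emph{perfect} if $w_jT_S=w_jO$
for every $j$. The \emph{risk} of a hypothesis $T$ is
\begin{equation}\label{eq:risk}
R_O(T)=\frac{1}{8m\sigma}\,E_x\Vert xT-xO\Vert^2,
\end{equation}
where the norm is Euclidean and the test vector $x$ is Gaussian with mean zero
and covariance $\sigma\mathbb{I}_{2m}$.

\subsection{Earlier arguments}\label{sec:earlier}

\paragraph*{The block method.}
The proof in Ref.~\cite{vhs}, the only earlier proof of Eq.~\eqref{eq:main}
known to us, follows the scheme of Refs.~\cite{poland,sharma}. It has four
steps:
\begin{enumerate}
\item[(i)] rewrite the risk in terms of $\Tr\,T_SO^T$;
\item[(ii)] bring $T_SO^T$ to the block form $\mathbb{I}\oplus Y$;
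\item[(iii)] identify the distribution of $Y$ as the Haar measure of a smaller
orthogonal group;
\item[(iv)] integrate $\Tr\,Y$ over that group.
\end{enumerate}
Step (iii) is correct but is used there without proof. It needs an argument,
because $T_S$ itself depends on $O$. One can supply it from the conditional
distribution of a Haar matrix given its action on a subspace, as in
Ref.~\cite{vamp}. Our proof uses none of the four steps.

\paragraph*{Pairing and sign flips.}
The idea we use instead has several precedents. Pairing targets that agree on
the training set is a standard proof of the classical NFL theorem; see
Theorem~5.1 of Ref.~\cite{ssbd}. Warmuth, Kot{\l}owski and
Amid~\cite{warmuth} average the square loss over opposite labels to get lower
bounds $1-k/d$ for regression from $k$ examples in dimension $d$. Ranade and
Sahai use the reflection across the training span to compare a linear predictor
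with its projection onto that span; see Appendix~D.4 of Ref.~\cite{ranade}.
Within the block method, Sharma \emph{et al.}~\cite{sharma} use $Y\mapsto-Y$ to
carry out step (iv). Our contribution is to apply the sign flip to the target
itself, one test vector at a time, which gives the exact CV risk directly.

\section{No-Free-Lunch theorems by reflection}\label{sec:nfl}

\subsection{Learning linear optical transformations}\label{sec:lin}

We begin with coherent state data, and allow the inputs to be arbitrary.

\begin{theorem}\label{th:coh}
Let $O$ be Haar distributed on $\Orth(2m)$, and let the inputs $w_j$ in
Eq.~\eqref{eq:S} span a subspace of dimension $k$. Then every perfectly trained
learning algorithm satisfies
\begin{equation}\label{eq:k}
E_O(R_O(T_S))=\frac12-\frac{k}{4m}.
\end{equation}
In particular, for random inputs that are almost surely linearly independent,
\begin{equation}\label{eq:coh}
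E_S\big(E_O(R_O(T_S))\big)=\frac12-\frac{|S|}{4m}.
\end{equation}
\end{theorem}

\begin{proof}
Write $x=y+z$, with $y$ in the span of the inputs and $z$ orthogonal to it, and
let $J\in\Orth(2m)$ be the reflection $xJ=y-z$. Since $w_jJ=w_j$, the targets
$O$ and $JO$ give the same training set, and so the same hypothesis $T$.
Perfect training gives $yT=yO$. By the parallelogram law,
\begin{align}
&\Vert xT-xO\Vert^2+\Vert xT-xJO\Vert^2\nonumber\\
&\quad=\Vert zT-zO\Vert^2+\Vert zT+zO\Vert^2=4\Vert z\Vert^2.
\label{eq:pair}
\end{align}
The substitution $O\mapsto JO$ preserves the Haar measure and exchanges the two
terms on the left, so each has mean $2\Vert z\Vert^2$. As
$E_x\Vert z\Vert^2=(2m-k)\sigma$, the expected risk is $(2m-k)/4m$.
\end{proof}

Equation~\eqref{eq:pair} is Thales' theorem. The two answers $\pm zO$ that the
learner cannot tell apart are the ends of a diameter of a sphere, and its guess
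$zT$ lies on that sphere. Wherever the guess falls, its squared distances to
the two ends add up to the squared diameter.

In Ref.~\cite{vhs} the inputs are drawn uniformly from a compact connected set,
an assumption used only to make them linearly independent. It does so whenever
the set has positive volume and $|S|\le 2m$. Indeed, each new input almost
surely misses the span of the previous ones, which has volume zero. The same
holds for any distribution that gives proper subspaces probability zero, such
as the uniform one on a sphere of fixed energy. Independence is also necessary,
because $k\le|S|$ and Eq.~\eqref{eq:k} averages to $1/2-E_S(k)/4m$. Thus
Theorem~\ref{th:coh} covers every input distribution for which
Eq.~\eqref{eq:coh} is true. It also gives the right value in degenerate cases,
such as inputs drawn from a segment through the origin.

\medskip

We next allow entanglement with a reference mode $\mathcal{R}$ that has Fock
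states $\ket{\ell}$. Given mean vectors $w^{(j)}_\ell$ and a matrix
$M\in\Orth(2m)$, put
\begin{equation}\label{eq:ecf}
\ket{\psi_j(M)}=\frac{1}{\sqrt{\rk}}\sum_{\ell=1}^{\rk}
\ket{w^{(j)}_\ell M}\otimes\ket{\ell}_{\mathcal{R}}.
\end{equation}
The entangled coherent-Fock training set of Ref.~\cite{vhs} consists of the
pairs $(\ket{\psi_j(\mathbb{I})},\ket{\psi_j(O)})$ for $j=1,\dots,|S|$.
Training is perfect if $\ket{\psi_j(T_S)}=\ket{\psi_j(O)}$ for every $j$.

\begin{theorem}\label{th:ent}
Let $O$ be Haar distributed on $\Orth(2m)$, and let $S$ be an entangled
coherent-Fock training set whose $\rk|S|$ input mean vectors span a subspace of
dimension $k$. Then every perfectly trained learning algorithm satisfies
Eq.~\eqref{eq:k}. In particular, Eq.~\eqref{eq:main} holds for random mean
vectors that are almost surely linearly independent.
\end{theorem}

\begin{proof}
Projecting $\mathcal{R}$ onto $\ket{\ell}$ in Eq.~\eqref{eq:ecf} leaves the
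coherent state with mean $w^{(j)}_\ell M$. Hence $\ket{\psi_j(M)}$ and the list
$(w^{(j)}_\ell M)_{\ell=1}^{\rk}$ determine each other. The training set and
the condition of perfect training are therefore those of Theorem~\ref{th:coh}
for the $\rk|S|$ inputs $w^{(j)}_\ell$.
\end{proof}

This completes the proof of the main result of Ref.~\cite{vhs}.
Table~\ref{tab:nfl} lists it together with the related statements proved below.

\begin{table*}[t]
\caption{NFL theorems obtained by reflection. The first three rows assume
perfect training and mean vectors in general position, with $\rk|S|\le2m$ for
orthogonal targets and $\rk|S|\le m$ for passive ones.}
\label{tab:nfl}
\begin{ruledtabular}
\begin{tabular}{llll}
Target and hypothesis & Training states & Expected risk & Statement\\
\hline
Orthogonal & coherent ($\rk=1$) & $=1/2-|S|/4m$ & Theorem~\ref{th:coh}\\
Orthogonal & coherent-Fock & $=1/2-\rk|S|/4m$ & Theorem~\ref{th:ent}\\
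Passive Gaussian & coherent-Fock & $=1/2-\rk|S|/2m$ &
Corollary~\ref{cor:passive}\\
Symplectic & coherent-Fock & $\ge1/2-\rk|S|/2m$ & Corollary~\ref{cor:gauss}\\
Unitary, dimension $d$ & Schmidt rank $\rk$ &
$\ge1-(\rk^2|S|^2+d+1)/(d^2+d)$ & Theorem~\ref{th:dv}\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\subsection{Learning arbitrary unitaries}\label{sec:arb}

For general targets, Ref.~\cite{vhs} truncates Fock space to dimension $d$ and
quotes the NFL theorem of Sharma \emph{et al.}~\cite{sharma}, whose proof
combines the block method with the Weingarten calculus. Reflections suffice
here too.

The training pairs are now
$(\ket{\psi_j},U\otimes\mathbb{I}_{\mathcal{R}}\ket{\psi_j})$, and the
algorithm returns a unitary $V_S$ on $\mathbb{C}^d$. The risk is the infidelity
averaged over uniformly random pure states. The standard formula for the average
gate fidelity~\cite{horodecki,nielsen}, from which Ref.~\cite{sharma} also
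starts, reads
\begin{align}
R_U(V)&=1-\int d\psi\,|\bra{\psi}V^\dagger U\ket{\psi}|^2\nonumber\\
&=1-\frac{d+|\Tr\,V^\dagger U|^2}{d(d+1)}.\label{eq:fid}
\end{align}

\begin{theorem}\label{th:dv}
Let $U$ be a Haar distributed $d\times d$ unitary, and fix $|S|$ inputs of
Schmidt rank at most $\rk$. Then every learning algorithm, whether or not its
training is perfect, satisfies
\begin{equation}
E_U(R_U(V_S))\ge1-\frac{\rk^2|S|^2+d+1}{d(d+1)}.
\end{equation}
\end{theorem}

\begin{proof}
Take an orthonormal basis of $\mathbb{C}^d$ whose first $k\le\rk|S|$ vectors
span the Schmidt vectors of the inputs. If a unitary $J$ fixes these $k$
vectors, then $U\mapsto UJ$ preserves both the training set and the Haar
measure. Hence $A=V_S^\dagger U$ has the same distribution as $AJ$.

Let $i>k$. Negating the $i$th basis vector shows that $E(A_{ii}A_{jj}^*)=0$ for
all $j\ne i$. Exchanging it with the $j$th, for $j>k$, shows that
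$E|A_{ii}|^2=E|A_{ij}|^2$. Row $i$ of $A$ has unit norm, so
$E|A_{ii}|^2\le1/(d-k)$. Therefore
\begin{equation*}
E|\Tr\,A|^2=E\Big|\sum_{i\le k}A_{ii}\Big|^2+\sum_{i>k}E|A_{ii}|^2\le k^2+1,
\end{equation*}
and Eq.~\eqref{eq:fid} gives the claim.
\end{proof}

\section{Discussion}\label{sec:disc}

We have derived the linear optical NFL theorems of Ref.~\cite{vhs} from the
single identity~\eqref{eq:pair}. The only property of the Haar measure that
enters is its invariance under one matrix $J$. For fixed inputs,
Eq.~\eqref{eq:k} therefore holds even when the target is chosen by a fair coin
from two known candidates $O_0$ and $JO_0$. For that prior and a deterministic
learner, the block $Y$ takes at most two values, so step (iii) of the block
method is in general false. The reflection argument thus does without that
step, even implicitly.

The identity also holds for each test vector separately. For any test
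distribution with finite second moments, the expected square loss is twice the
mean squared distance from $x$ to the training span. Appendix~\ref{app:imp}
drops the assumption of perfect training, an extension suggested in
Ref.~\cite{vhs}. Appendix~\ref{app:gauss} shows that Eq.~\eqref{eq:coh} does
not extend to all Gaussian operations in the form stated there, and proves a
sharp lower bound in its place.

We have not treated the further theorem in Appendix~D of Ref.~\cite{vhs}, which
concerns a different risk defined on covariance matrices. Nor have we treated
adaptively chosen inputs, which lie outside the model and would make $J$ depend
on the target.

\appendix

\section{NFL theorem with imperfect training}\label{app:imp}

Let $P$ be the orthogonal projector onto a subspace containing the input mean
vectors, and put $Q=\mathbb{I}-P$ and $J=P-Q$. For arbitrary real matrices $T$
and $L$, Eq.~\eqref{eq:risk} says that $R_L(T)=\Vert T-L\Vert_F^2/8m$, with
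$\Vert\cdot\Vert_F$ the Frobenius norm. We have the orthogonal decompositions
\begin{align*}
T-L&=P(T-L)+(QT-QL),\\
T-JL&=P(T-L)+(QT+QL).
\end{align*}
Suppose that the random target $L$ has the same distribution as $JL$. The two
give the same data, so we may add the squared norms and average, as in
Theorem~\ref{th:coh}. For any algorithm this gives
\begin{align}
E_L(R_L(T_S))=\frac{1}{8m}E_L\big(&\Vert P(T_S-L)\Vert_F^2\nonumber\\
&+\Vert QT_S\Vert_F^2+\Vert QL\Vert_F^2\big).\label{eq:gen}
\end{align}
All terms are nonnegative, so no integrability assumption is needed.

Now take $L=O$ Haar distributed on $\Orth(2m)$, take $T_S$ orthogonal, and let
$P$ project onto the $k$-dimensional training span. The last two terms each
equal $2m-k$, so
\begin{equation}
E_O(R_O(T_S))=\frac12-\frac{k}{4m}
+\frac{E_O\Vert P(T_S-O)\Vert_F^2}{8m}.
\end{equation}
The error on the training span is simply added to the NFL value. This includes
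learners that measure finitely many copies of the training states, since their
outcomes can be simulated from $S$ and an independent random seed.

\section{NFL theorems for symplectic targets}\label{app:gauss}

Let $\Delta=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\oplus
m}$. Up to displacements, Gaussian unitaries correspond to the group
$\Sp(2m,\mathbb{R})$ of real matrices with $M\Delta M^T=\Delta$. The passive
ones correspond to $K=\Orth(2m)\cap\Sp(2m,\mathbb{R})$, which consists of the
orthogonal matrices that commute with $\Delta$.

List all $N=\rk|S|$ input mean vectors as $w_1,\dots,w_N$, and let $W$ be the
span of the vectors $w_j$ and $w_j\Delta$. Its dimension is $2c$, where $c$ is
the complex dimension spanned by the inputs when $\Delta$ is read as
multiplication by $i$. Thus $c\le\min(N,m)$, with equality in general position.
Both $W$ and $W^\perp$ are invariant under $\Delta$, so the reflection $J$
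across $W$ lies in $K$. Its passive unitary fixes each $\ket{w_j}$, so applying
it before the target changes none of the training data.

\begin{corollary}\label{cor:passive}
Let $O$ be Haar distributed on $K$. Every perfectly trained algorithm with
$T_S\in K$ has $E_O(R_O(T_S))=1/2-c/2m$.
\end{corollary}

\begin{proof}
Since $T_S$ and $O$ agree on the $w_j$ and commute with $\Delta$, they agree on
$W$. The proof of Theorem~\ref{th:coh} now applies with $W$ as the span and
$k=2c$.
\end{proof}

The risk vanishes at $c=m$. That $m$ coherent states determine a passive
circuit was observed by Volkoff and Sornborger~\cite{vs}.

Corollary~1 of Ref.~\cite{vhs} considers targets $L=O_1ZO_2$ with independent
factors, where $O_1$ and $O_2$ are Haar distributed on $K$ and $Z$ is a
diagonal squeezing matrix with an arbitrary distribution. It asserts
Eq.~\eqref{eq:coh} for even $|S|$ and perfectly trained symplectic hypotheses.
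This fails for $Z=\mathbb{I}$ and $m=|S|=2$, where
Corollary~\ref{cor:passive} gives risk $0$ instead of $1/4$.

In fact, for $|S|<2m$ no finite value can hold for all algorithms, whatever the
distribution of $Z$. Choose a unit row vector $v$ with $w_j\Delta v^T=0$ for
all $j$. The matrix $M_s=\mathbb{I}+s\Delta v^Tv$ is symplectic and fixes every
$w_j$, so $M_sT_S$ is perfectly trained whenever $T_S$ is. Its risk diverges as
$s\to\infty$, and by Fatou's lemma so does its expected risk. What remains true
is a lower bound.

\begin{corollary}\label{cor:gauss}
For $L=O_1ZO_2$ as above, every algorithm with $T_S\in\Sp(2m,\mathbb{R})$
satisfies
\begin{equation}
E_L(R_L(T_S))\ge\frac12-\frac{c}{2m}\ge\frac12-\frac{\rk|S|}{2m}.
\end{equation}
The first bound is attained when $Z=\mathbb{I}$. If the input mean vectors span
$\mathbb{R}^{2m}$, perfect training gives zero risk.
\end{corollary}

\begin{proof}
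Since $J\in K$, the targets $L$ and $JL$ have the same distribution. Hence
Eq.~\eqref{eq:gen} holds with $P$ the projector onto $W$. The space $W^\perp$
has an orthonormal basis made of $m-c$ pairs $e,e\Delta$. For symplectic $M$ we
have $(eM)\Delta(e\Delta M)^T=1$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
\Vert eM\Vert^2+\Vert e\Delta M\Vert^2
\ge2\Vert eM\Vert\,\Vert e\Delta M\Vert\ge2.
\end{equation*}
Summing over the pairs yields $\Vert QM\Vert_F^2\ge2(m-c)$. Using this in
Eq.~\eqref{eq:gen} for $M=T_S$ and $M=L$ proves the bound, and
Corollary~\ref{cor:passive} gives the case of equality. Finally, linear maps
that agree on a spanning set are equal.
\end{proof}

The qualitative conclusion of Ref.~\cite{vhs} for Gaussian operations therefore
stands. The number of training states needed is of order $m/\rk$, a linear
saving from entanglement.

\end{document}
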